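# ONE LOTTERY, TWO PRICES: A SHORT PROOF OF SEQUENTIAL SEPARATION UNDER RISK SHARING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous (2027) proves that, for mixtures of five conditional value at risk (CVaR) functionals, a stationary state-dependent risk map can implement an outer-optimal policy that no state-independent map implements, even one that varies with time. We give a simpler proof of the full theorem. Our decision process sells one lottery over successor states at two prices. The outer objective declines it at price one and buys it at price two. A shared risk functional gives the lottery a single value, so the two action margins sum to $-1$. This obstruction requires no CVaR calculation. The proof also improves both margin constants and works for every positive discount factor.

## 1 INTRODUCTION AND POSITIONING

Can one valuation refuse a lottery at a low price and accept it at a higher one? An agent who is penalized for negative rewards may need to do so: the low price can cause a loss in a poor state, while a richer state absorbs the high price. A risk functional that commutes with adding constants cannot express this preference, because current income cancels from the comparison.

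We use this observation to prove Theorem 1 of Anonymous (2027), henceforth *the source*. That theorem asserts the existence of a family of Markov decision processes (MDPs) separating two classes of risk maps. Our simplification comes from a new choice of family.

The contributions are:

- **An obstruction by cancellation.** One formula gives the implementation margin of every risk map. The impossibility result follows by adding two of its terms.
- **The full statement with larger margins.** We retain three states, two stages, stationarity, a unique optimum, reachability and a common witness. We obtain $\delta=1$ and any $\varepsilon<1/2$, compared with $\delta=28/125$ and $\varepsilon=1/25$.

### 1.1 Positioning in the literature

**The original separation.** The obstruction in Appendix A of the source combines three action comparisons across both stages. It derives a two-atom CVaR formula, evaluates it at five levels, compares the coefficients across transition probabilities, and bounds CVaR by the mean. It then multiplies bounds from the two stages and checks that $26807/500000>1/25$. Our obstruction needs none of these steps. We do keep two ideas from that construction: a small loss triggers the outer penalty, and the witness uses a lower-tail CVaR where the tempting action incurs that loss and expectation elsewhere.

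**Adding margins.** The closest earlier argument is Proposition 3 in Appendix I.1 of the source, which concerns a different, three-stage model. It computes ten CVaR values for two different gambles and finds multipliers, 5 and 4, that combine two margins into a negative constant. We also add two margins. Because ours involve the same lottery, its value cancels without being computed.

**Buying prices and wealth effects.** The underlying economic idea is classical. Raiffa (1968) discusses the buying price of a lottery. Pfanzagl (1959) and Pratt (1964) relate wealth-independent valuation to linear and exponential utility, and Lewandowski (2013) treats this relation through buying prices and acceptance decisions. Our construction places a wealth effect in a two-stage MDP.

**Nested and adaptive risk.** The setting draws on coherent risk (Artzner et al., 1999), spectral risk (Acerbi, 2002) and Markov risk measures (Ruszczyński, 2010). Osogami (2011) gives a separation in the other direction: an iterated risk measure represents a preference that discounted expected utility cannot. Schubert et al. (2021) show benefits from adapting the risk level in reinforcement learning. Shapiro & Li (2026) construct state-dependent risk measures that make a given policy time consistent, but those measures are not law invariant. Our proof invokes no result from these works or from the source.

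## 2 SHARED RISK AS A SINGLE PRICE

### 2.1 Valuation, sharing and margins

We use the definitions of the source. For a reward $Y$ with quantile function $F_Y^{-1}$, let

$$C_\alpha(Y)=\frac1\alpha\int_0^\alpha F_Y^{-1}(v)\,dv,\qquad \rho_\lambda(Y)=\sum_{j=1}^5\lambda_jC_{\alpha_j}(Y),$$

where $(\alpha_j)=(1/8,1/4,1/2,3/4,1)$ and $\lambda$ is a probability vector. In particular, $C_1$ is expectation. Adding a constant $c$ shifts every quantile by $c$, so

$$\rho_\lambda(c)=c,\qquad \rho_\lambda(c+Y)=c+\rho_\lambda(Y).\tag{1}$$

A *risk map* assigns a vector $\lambda_{t,s}$ to each stage $t\in\{0,1\}$ and state $s$. It is *time-only* if it does not depend on $s$, and *stationary state-only* if it does not depend on $t$. For a deterministic Markov policy $\pi$ and discount $\gamma$, the inner values are $V_2=0$ and

$$Q_t(s,a)=\rho_{\lambda_{t,s}}\big(R+\gamma V_{t+1}(S')\mid s,a\big),\qquad V_t(s)=Q_t(s,\pi_t(s)).$$

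The implementation margin in an MDP $M$ is

$$m(\pi,\lambda;M)=\min_{t,\,s,\,a\ne\pi_t(s)}\big[Q_t(s,\pi_t(s))-Q_t(s,a)\big].$$

The map *implements* $\pi$ if $m\ge0$, and does so *strictly* if $m>0$. Policies are judged by the outer objective

$$J(\pi)=\mathbb E_\pi\big[u(R_0)+\gamma u(R_1)\big],\qquad u(r)=r-5\cdot\mathbf 1\{r<0\}.$$

### 2.2 A two-price obstruction to shared risk

**Theorem 1** (Sequential separation; Anonymous, 2027)**.** *For the five-base CVaR family, there are constants $\varepsilon,\delta>0$, a family $\mathcal M$ of stationary MDPs with three states and two stages, and one stationary state-only map $\bar\lambda$ with the following properties. Each $M\in\mathcal M$ has exactly one deterministic Markov policy $\pi^*_M$ maximizing $J$. This policy reaches every state–stage cell with positive probability, and:*

1. Time-only obstruction: *$m(\pi^*_M,\lambda;M)<-\varepsilon$ for all time-only maps $\lambda$.*
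2. State-only implementation: *$m(\pi^*_M,\bar\lambda;M)\ge\delta$.*

Appendix A proves this for every $\gamma\in(0,1]$, with $\delta=1$ and any $\varepsilon\in(0,1/2)$.

**Mechanism.** Each state pays an income and offers a lottery over the next state. The poorest state charges one, and the others charge two. Paying in the poorest state produces a negative reward, so the outer optimum buys only at the higher price. A shared valuation $x$ of the lottery would have to satisfy both $x\le1$ and $x\ge2$. A state-dependent map can value it by its worst outcome in the poorest state and by its mean elsewhere.

**The conflict arises through continuation values.** All immediate rewards are deterministic. If the process had only one stage, every risk map would strictly implement the outer optimum. The separation comes entirely from valuing the next state.

**Beyond the five bases.** The obstruction uses only (1) and the fact that a functional depends on its argument through its law. It therefore also excludes shared valuation by arbitrary spectral measures, quantiles, entropic certainty equivalents and mean–variance scores, chosen freely at each stage.

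**The margins are on the same scale.** At the source's discount $\gamma=0.97$, our family contains the instances $w\in[3.1,4]$ of Appendix A.1. Their rewards lie in the source's range $[-1,8]$, so the larger constants do not come from rescaling.

## 3 DISCUSSION AND CONCLUSION

Two design choices shorten the proof. Deterministic rewards make the last-stage values independent of the risk map. A common lottery then reduces each first-stage functional to one number, and sharing forces these numbers to agree.

Our family differs from the one used in the source's experiments, where the spectra of the two stages interact. Claims about those particular instances still rest on the source's analysis. The separation theorem itself does not need that interaction.

## AI USE STATEMENT

An AI system produced the construction, proof and text.

## REPRODUCIBILITY STATEMENT

Section 2.1 and Appendix A contain the whole argument. It can be checked by hand and uses no data or code.

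## A FORMAL PROOF OF THE SEPARATION

### A.1 The MDP family

Fix $\gamma\in(0,1]$, and let $U$ be uniform on $\{0,1,2\}$, so that $\mathbb EU=1$. For each $w$ with $3\le\gamma w\le5$, the MDP $M_w$ has states $\{0,1,2\}$ and a uniform initial state. Set prices $p_0=1$ and $p_1=p_2=2$. At both stages, state $s$ offers two actions:

| Action | Reward | Next state |
|---|---|---|
| Pass | $ws$ | $0$ |
| Buy | $ws-p_s$ | a fresh draw of $U$ |

The target $\pi^*$ buys at stage zero in states 1 and 2, and passes in every other cell.

### A.2 Outer optimality and reachability

**Lemma 1** (The target is the unique optimum)**.** *In $M_w$, the policy $\pi^*$ reaches every cell and is the only deterministic Markov maximizer of $J$.*

*Proof.* The initial state is uniform, and with probability $2/3$ the target draws the next state uniformly. Hence it reaches every cell.

Since $w\ge3$, the only negative reward is the $-1$ from buying in state 0, whose utility is $-6$. At stage one, Pass is therefore strictly best and has utility $ws$. With this continuation, the stage-zero advantage of Buy over Pass is

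$$\gamma w-6<0\quad\text{in state }0,\qquad\qquad \gamma w-2>0\quad\text{in states }1,2.$$

Thus backward induction selects exactly the action of $\pi^*$ in every cell. Any other deterministic Markov policy has the same state distribution as $\pi^*$ at the first stage where they differ. It then takes a strictly suboptimal action with positive probability, so its value of $J$ is smaller. □

### A.3 The margin of an arbitrary risk map

**Lemma 2** (Margin formula)**.** *For any risk map $\lambda$, put $x_s=\rho_{\lambda_{0,s}}(\gamma wU)$. Then*

$$m(\pi^*,\lambda;M_w)=\min\{1,\;1-x_0,\;x_1-2,\;x_2-2\}.\tag{2}$$

*Proof.* Rewards are deterministic, so (1) gives $V_1(s)=ws$. The stage-one margins are the prices $p_s$, whose minimum is 1. Again by (1),

$$Q_0(s,\mathrm{Pass})=ws,\qquad Q_0(s,\mathrm{Buy})=ws-p_s+x_s.$$

The target passes in state 0 and buys in states 1 and 2, which gives the other three terms. □

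### A.4 Conclusion: the obstruction and a common witness

*Proof of Theorem 1.* Take $\mathcal M=\{M_w:3\le\gamma w\le5\}$. Lemma 1 gives uniqueness and reachability.

A time-only map has $x_0=x_1$. The terms $1-x_0$ and $x_1-2$ in (2) then sum to $-1$, so $m\le-1/2$. This proves part 1 for any $\varepsilon\in(0,1/2)$.

Let $\bar\lambda$ use $C_{1/4}$ in state 0 and expectation in states 1 and 2, at both stages and for every $w$. The quantile function of $\gamma wU$ vanishes on $(0,1/3)$, so $x_0=0$. Also $x_1=x_2=\gamma w\ge3$. By (2), $m=1$, which proves part 2 with $\delta=1$. □
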